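# Speed-up Limits of Demand-based Scheduling of Dual-Criticality Sporadic Tasks on One Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand-based tests for EDF with tightened deadlines accept many mixed-criticality task systems in simulations. In this paper we study their worst case, for dual-criticality constrained-deadline sporadic tasks on one processor. We show that the test of Ekberg and Yi, and the collective test of Easwaran as published, both have speed-up factor exactly 2 when the tightened deadlines are chosen optimally. Sharper per-task demand bounds cannot help much. Every test in a class that we call *task-wise* has speed-up factor at least 15/8, which is worse than the bound of about 1.866 known for EDF-VD. Finally, we show that the tightening strategy ECDF, as published, has no finite speed-up factor when a high-criticality task may have two equal execution time estimates. Greedy tightening restricted to tasks that contribute to the overload has factor exactly 2.

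## I. Introduction

In Vestal's mixed-criticality model [1], a critical task has an optimistic and a pessimistic estimate of its worst-case execution time (WCET). Less critical work may be abandoned once an optimistic estimate is exceeded. A common way to prepare for this event is to run Earliest Deadline First (EDF) with shortened deadlines for the critical tasks. The designer then needs a schedulability test and a strategy for choosing the deadlines.

Ekberg and Yi [2] gave a test that bounds the demand before and after the overrun separately, together with the strategy GREEDY. Easwaran [3] bounded the two demands collectively, proved that the resulting test strictly dominates the earlier one, and proposed the strategy ECDF. The experiments in [3] find a small gap between ECDF and exhaustive deadline search, and a further gap between the test and simulated schedules. They suggest two questions.

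- **Q1:** How much can be gained by choosing better deadlines?
- **Q2:** How much can be gained by sharpening the demand bound of each task?

We study both in terms of the *speed-up factor*, the processor speed at which every system feasible at unit speed is accepted. For constrained deadlines, no online algorithm has a factor below the golden ratio 1.618… [4], and the job-level priority algorithm OCBP attains this value [5]. EDF-VD scales all critical deadlines by one common ratio. Its load-based test has factor at most $1+\sqrt3/2\approx1.866$, and for implicit deadlines its factor is 4/3 [6]. One might expect a demand-based test with a separate deadline for every task to do at least as well. We show that it does not.

Other work has developed further demand-based tests [7], [8], exact tests that explore the state space [9], and comparisons with non-clairvoyant schedulers [10]. We know of no earlier determination of the speed-up factors of the tests in [2] and [3].

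| Method | Speed-up factor |
|---|---|
| OCBP [5] | 1.618… |
| EDF-VD [6] | at most 1.866… |
| Test of [2], optimal deadlines | **exactly 2** (Theorem 1) |
| Test of [3] as published, optimal deadlines | **exactly 2** (Theorem 2) |
| Any task-wise test, optimal deadlines | **at least 1.875** (Theorem 3) |
| ECDF as published | **unbounded** (Example 1) |
| Greedy tightening of contributing tasks | **exactly 2** (Theorem 4) |

*Fig. 1. Dual-criticality constrained-deadline tasks on one processor. Bold entries are proved in this paper.*

**Contributions.** Theorems 1, 2 and 4 settle Q1. With either test, the best possible strategy has factor 2, and simple strategies attain it. Theorem 3 addresses Q2. It covers tests that fix the instants of the overrun and the deadline miss, bound each task on its own, and add up the bounds (Definition 1). We construct one task system that EDF-VD accepts at speed 1.867, but that all such tests reject at every speed below 1.875, whatever the deadlines.

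## II. System Model

We use the model of [3]. Task $\tau_i$ has minimum separation $T_i$, deadline $D_i\le T_i$, criticality $LC$ or $HC$, and WCETs $0<C_i^L\le C_i^H$. The two WCETs are equal for an $LC$ task. We write $\mathcal H$ for the set of $HC$ tasks, and $C^L(S)$ and $C^H(S)$ for the sums of WCETs over a set $S$.

**Scheduling strategy.** Each $HC$ task has a *tightened deadline* $x_i\in(0,D_i]$, written $D_i^L$ in [3]. For $LC$ tasks $x_i=D_i$. Let $y_i=D_i-x_i$. Jobs are scheduled by preemptive EDF on the tightened deadlines until an $HC$ job overruns its $LC$ WCET. After this *switch*, $LC$ jobs are discarded and the real deadlines are used.

For $t\ge0$, let
$$N_i(d,t)=\left|\{k\in\mathbb Z_{\ge0}: kT_i+d\le t\}\right|.$$
The *load* of a task system is
$$\sup_{t>0}\ \frac1t\max\Big\{\sum_i N_i(D_i,t)\,C_i^L,\ \sum_{i\in\mathcal H}N_i(D_i,t)\,C_i^H\Big\}.$$
Every schedulable system has load at most 1. This condition is also the usual notion of clairvoyant feasibility [6].

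Running at speed $s$ divides all WCETs, and hence the load, by $s$. The *speed-up factor* of a test is the infimum of all $s$ such that every system of load at most $1/s$ passes the test for **some** choice of tightened deadlines. The factor of a strategy is defined in the same way, using the deadlines that the strategy finds.

We regard tests as conditions over all interval lengths, so the cut-off $t_{MAX}$ of [3] plays no role. Our lower bounds allow real tightened deadlines. After scaling, they also apply to integer parameters and integer time instants.

## III. Schedulability Tests

Every test considered here includes the demand condition of [11] for $LC$ behavior:
$$\sum_i N_i(x_i,t)\,C_i^L\le t\qquad\text{for all }t\ge0.\tag{1}$$
In particular, (1) implies $x_i\ge C_i^L$.

### A. The test of Ekberg and Yi

For an $HC$ task define
$$g_i(\ell)=\sum_{k\ge0:\ kT_i+y_i\le\ell}\Big(C_i^H-C_i^L+\min\{C_i^L,\ \ell-kT_i-y_i\}\Big).$$

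**Proposition 1 (from [2]).** *A task system is schedulable if (1) holds and*
$$\sum_{i\in\mathcal H}g_i(\ell)\le\ell\qquad\text{for all }\ell\ge0.\tag{2}$$

The upper bound for this test is elementary.

**Lemma 1.** *If the load is at most 1/2, then (1) and (2) hold with $x_i=D_i/2$ for all $HC$ tasks.*

*Proof.* If $kT_i+D_i/2\le t$, then $kT_i+D_i\le2t$. Hence the left side of (1) is at most $\sum_iN_i(D_i,2t)C_i^L\le t$. Since $y_i=D_i/2$, the left side of (2) is likewise at most $\sum_{i\in\mathcal H}N_i(D_i,2\ell)C_i^H\le\ell$. ∎

For the lower bound, let $\Gamma_n$ consist of $n$ $HC$ tasks with
$$C_i^L=C_i^H=1,\qquad D_i=i,\qquad T_i=T\ge n\qquad(1\le i\le n).$$
Staircases of this kind are familiar from the study of approximate demand bounds [12]. The load of $\Gamma_n$ is 1, and plain EDF schedules it at unit speed.

**Theorem 1.** *If $\Gamma_n$ satisfies (1) and (2) at speed $s$ for some tightened deadlines, then $s\ge2-1/n$. The test of Proposition 1 has speed-up factor exactly 2.*

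*Proof.* Suppose $s<2$. Let $\sigma(i)$ and $\pi(i)$ be the ranks of $x_i$ and $y_i$ in increasing order, with ties broken arbitrarily. Condition (1) at $t=x_i$ gives $\sigma(i)\le sx_i$. Condition (2) at $\ell=y_i+1/s$ gives $\pi(i)\le sy_i+1$. Therefore
$$\sigma(i)+\pi(i)\le si+1<2i+1,$$
and so $\sigma(i)+\pi(i)\le2i$. Both sides of this last inequality sum to $n(n+1)$, so equality holds for every $i$. Taking $i=n$ gives $2n\le sn+1$. Lemma 1 gives the matching upper bound. ∎

### B. The collective test

The collective test [3, Theorem 2] examines a switch at $t_1$ and a deadline miss at $t_2$. Write $t=t_2$ and $w=t_2-t_1$. For each pair with $w>\min_{i\in\mathcal H}y_i$, it requires
$$\min\{t_1,\ \text{demand charged before }t_1\}+\text{demand charged after }t_1\ \le\ t.\tag{3}$$
It accepts whenever Proposition 1 does [3, Theorem 3]. For lower bounds we need only the pairs with $0<w<t\le\min_iT_i$. Figure 2 lists the charges for these pairs, where $CO_i=\min\{C_i^L,w-y_i\}$.

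| Task | Before $t_1$ | After $t_1$ |
|---|---|---|
| $LC$, or $HC$ with $y_i\ge w$ (case 1); $x_i\le t_1$ | $C_i^L$ | 0 |
| As above, but $t_1<x_i\le t$ | $\min\{C_i^L,t_1\}$ | 0 |
| $HC$, $y_i<w<D_i\le t$ (case 2) | $C_i^L-CO_i$ | $C_i^H-C_i^L+CO_i$ |
| $HC$, $D_i\le w$ (case 3) | $C_i^L$ | $C_i^H$ |
| $HC$, $y_i<w$ and $D_i>t$ (case 3) | $C_i^L$ | 0 |

*Fig. 2. Charges in the test of [3]. Other tasks are charged nothing. The total of the second row is capped at the largest $x_i$ among $LC$ and case 1 tasks.*

**Lemma 2.** *If the collective test accepts, then for all $0<w<t\le\min_iT_i$ we have $F(w,t)\le w$ or $G(w,t)\le t$. Here, with $A=\{i\in\mathcal H:y_i<w,\ D_i\le t\}$,*
$$F(w,t)=\sum_{i\in A}\big(C_i^H-C_i^L+CO_i\big),$$
$$G(w,t)=\sum_{\substack{i:\ x_i\le t,\text{ or}\\ i\in\mathcal H\text{ and }y_i<w}}C_i^L\ +\ \sum_{i\in A}\big(C_i^H-C_i^L\big)\ +\sum_{i\in\mathcal H:\ D_i\le w}C_i^L .$$

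*Proof.* If the test does not examine the pair, then $F=0$. Suppose it does. If the second row of Figure 2 applies to any task, the cap on that row exceeds $t_1$. So the first term of (3) is unchanged if we remove the cap and replace $\min\{C_i^L,t_1\}$ by $C_i^L$.

When $D_i\le w$ we have $CO_i=C_i^L$, because $w-y_i\ge x_i\ge C_i^L$. Thus the last column sums to $F$, and the two columns together sum to $G$. Condition (3) becomes $\min\{t_1+F,\ G\}\le t$. ∎

The rank argument of Theorem 1 no longer applies, because (2) may now fail. We track how far it fails at each time scale, and then average over the scales.

Suppose the collective test accepts $\Gamma_n$ at speed $s<2$. By (1), $s\ge1$. For $t\in\{1,\dots,n\}$, let $w_t$ be the largest integer $w\ge0$ such that
$$\big|\{i\le t:\ y_i+1/s\le w\}\big|\ge2w .$$
Then $w_t\le t/2$, and $w_t$ is nondecreasing in $t$. For each task define three integers in $\{1,\dots,i\}$:
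$$\begin{aligned}
a_i&=\min\{t\ge1:\ x_i\le t\ \text{ or }\ y_i<w_t\},\\
p_i&=\min\{t\ge1:\ t+w_t\ge i\},\\
q_i&=\max\{\lceil y_i+1/s\rceil,\ w_i+1\}.
\end{aligned}$$
Since $x_i+y_i=i$, we have $a_i\le p_i$. Finally, let
$$h_n=\sum_{t=1}^n\frac1t,\qquad R=\sum_{t=1}^n\frac{w_t}{t(t+1)}.$$

**Lemma 3.** *These quantities satisfy*
$$\sum_i\frac1{a_i}\le sh_n-R+1,\qquad\sum_i\frac1{q_i}\le2h_n+1,\qquad\sum_i\frac1{p_i}\ge h_n+R-2 .$$

*Proof.* We first show that, for $t\in\{1,\dots,n\}$,
$$|\{i:a_i\le t\}|\le st-w_t,\qquad|\{i:q_i\le t\}|\le2t,\qquad|\{i:p_i\le t\}|=\min\{n,t+w_t\}.$$

If $w_t=0$, the first bound follows from (1). Otherwise $F(w_t,t)\ge2w_t/s>w_t$, so Lemma 2 gives $G(w_t,t)\le t$. This is the first bound, because $sG(w_t,t)=|\{i:a_i\le t\}|+w_t$.

For the second bound, suppose the set is nonempty and let $j$ be its largest member. Then $t>w_j$, and every member $i$ satisfies $i\le j$ and $y_i+1/s\le t$. By the maximality of $w_j$, there are fewer than $2t$ members. The third count holds because $t+w_t$ is increasing.

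Now multiply each count by $1/(t(t+1))$ and sum over $t$, using
$$\sum_{t=a}^n\frac1{t(t+1)}=\frac1a-\frac1{n+1},\qquad h_n-1\le\sum_{t=1}^n\frac1{t+1}\le h_n .$$
In the third count, the truncation at $n$ occurs only for $t>n/2$. It lowers the sum by at most $\sum_{n/2<t\le n}1/(2(t+1))\le1$. ∎

**Theorem 2.** *If the collective test accepts $\Gamma_n$ at speed $s$ for some tightened deadlines, then $s\ge2-19/h_n$. The collective test has speed-up factor exactly 2.*

*Proof.* Suppose $s<2$. We claim that, for every $i$,
$$\Psi_i:=\frac1{a_i}+\frac1{q_i}-\frac1{p_i}+\frac{2w_i}{i(i+1)}\ \ge\ \frac3i-\frac9{i^2}.$$
Let $m=i+2$, so that $1/m\ge1/i-2/i^2$.

The first case is $q_i=w_i+1$. Then $q_i\le m/2$, and
$$\frac1{q_i}+\frac{2q_i}{m^2}-\frac3m=\frac{(m-q_i)(m-2q_i)}{q_im^2}\ge0 .$$
Using $a_i\le p_i$, we get
$$\Psi_i\ge\frac1{q_i}+\frac{2(q_i-1)}{m^2}\ge\frac3m-\frac2{m^2}\ge\frac3i-\frac8{i^2}.$$

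The second case is $q_i=\lceil y_i+1/s\rceil$. Since $a_i\le\lceil x_i\rceil$, we have $a_i+q_i\le m$, and so $1/a_i+1/q_i\ge4/m$. Also $p_i\ge i-w_{p_i}\ge i-w_i$. Together with $w_i\le i/2$, this gives $1/p_i\le1/i+2w_i/i^2$. Hence
$$\Psi_i\ge\frac4m-\frac1i-\frac{2w_i}{i^2(i+1)}\ge\frac3i-\frac9{i^2}.$$

Summing the claim gives $\sum_i\Psi_i\ge3h_n-15$. By Lemma 3, $\sum_i\Psi_i\le(s+1)h_n+4$, since the terms in $R$ cancel. Thus $(2-s)h_n\le19$. As $h_n\to\infty$, the factor is at least 2. It is at most 2 by Lemma 1 and the dominance of the collective test. ∎

Because plain EDF schedules $\Gamma_n$, the factor 2 in Theorems 1 and 2 owes nothing to clairvoyance. It is also the exact worst-case gap in speed between either test and an exact analysis of EDF with tightened deadlines, when each uses its best deadlines.

### C. Improved tests

Theorem 2 uses the case 3 charges before $t_1$, which the published test makes even when no corresponding job fits in the interval. One could remove those charges and sharpen the others. We now show that no such refinement brings the factor below 15/8.

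Consider one task alone, knowing only $t_1$, $t_2$, and that its tightened deadlines are met in $LC$ behavior. Two patterns cannot be excluded.

- If $x_i\le t$, a job released at time 0 may execute for $\min\{C_i^L,t_1\}$ before the switch.
- If $i\in\mathcal H$, $D_i\le t$ and $y_i+C_i^L\le w$, a job with real deadline $t$ may execute all of $C_i^H$ after the switch.

A test that inserts independent per-task bounds into (3) must allow every combination of these patterns. We use nothing else about the test.

**Definition 1.** A test is *task-wise* if acceptance implies (1) and the following condition. For all $0<w<t\le\min_iT_i$, and every set $S\subseteq\mathcal H$ whose members satisfy $D_i\le t$ and $y_i+C_i^L\le w$,
$$\min\Big\{t-w,\ \sum_{i\notin S:\ x_i\le t}C_i^L\Big\}+C^H(S)\le t.\tag{4}$$

The test of [2] is task-wise, since (2) gives $C^H(S)\le w$. The test of [3] is task-wise by Lemma 2. The definition places no limit on running time.

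**Construction.** Let $r=15/8$ and $\kappa=r^2-r-1=41/64$. We build nested task sets $B_0\subset B_1\subset\cdots$. The test will force some deadline in the outermost layer to be tightened. That moves demand earlier and forces a tightening in the next layer, and so on down to $B_0$, where no choice remains.

The set $B_0$ is as follows.

| Task | Criticality | $C^L$ | $C^H$ | $D$ |
|---|---|---|---|---|
| $\tau_0$ | $LC$ | 328 | 328 | 328 |
| $\tau_1$ | $HC$ | 287 | 615 | 615 |
| $\tau_2$ | $HC$ | 225 | 225 | 840 |
| $\tau_3$ | $HC$ | 120 | 120 | 960 |

Let $b_k$ be the largest deadline in $B_k$, and put
$$e_k=C^H(B_k)-C^L(B_k),\qquad z_k=r-1-e_k/b_k .$$
Thus $z_0=8/15=1/r$. The construction stops when $z_k\le0$. Otherwise, write $z=z_k$ and
$$u=\frac z\kappa,\qquad P=(r-1)u,\qquad d=1+u+\frac{1-z}{r-1}.$$
We obtain $B_{k+1}$ by adding the following tasks, with all entries in units of $b_k$. A task with zero WCET is omitted.

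| Task | Criticality | $C^L$ | $C^H$ | $D$ |
|---|---|---|---|---|
| first filler | $LC$ | $u$ | $u$ | $1+u$ |
| second filler | $LC$ | $d-1-u-z$ | $d-1-u-z$ | $d$ |
| $\tau_\alpha$ | $HC$ | $z$ | $d-1$ | $d$ |
| $\tau_\beta$ | $HC$ | $P$ | $P$ | $d+P$ |

The definitions give
$$(r-1)d=r-z+P,\qquad(r+1)P-z=ru.\tag{5}$$
Since $P>z$ and $r-1<1$, the first identity shows that $d>r$.

**Lemma 4.** *The construction yields valid tasks and stops at some $K\le800$. For each $k$, the $LC$ WCETs of all tasks in $B_k$ sum to $b_k$, and so do the $HC$ WCETs of its $HC$ tasks. With a common minimum separation $T\ge b_K$, the system $B_K$ has load 1.*

*Proof.* Suppose $0<z\le1/r$. Then $d-1-u-z=(1-rz)/(r-1)\ge0$, so the new tasks are valid. In units of $b_k$,
$$b_{k+1}=d+P=\frac{r-z}{r-1}+ru<4,\qquad e_{k+1}=(r-1-z)+(d-1-z).$$
Substituting these into the definition of $z_{k+1}$ gives
$$\begin{aligned}
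(r-1)(d+P)(z-z_{k+1})&=2-r-z^2+P(rz-\kappa)\\
&=\frac18-\frac78z+\frac{64}{41}z^2\ \ge\ \frac{39}{16384}.
\end{aligned}$$
The last step minimizes the quadratic. Therefore $z_{k+1}<z_k-1/1500$. This preserves $z\le1/r$ and gives $K\le800$.

At each deadline $D$ in the tables, the $LC$ WCETs of all tasks with deadline at most $D$ sum to exactly $D$. At each deadline of an $HC$ task, the same is true of the $HC$ WCETs of the $HC$ tasks. Each further period adds $b_K\le T$ to either demand, so the load is 1. ∎

For the next two lemmas, suppose a task-wise test accepts $B_K$ at some speed $s<r$. By (1), $s\ge1$. WCETs below are the unit-speed values from the tables. Let
$$\Lambda(t)=\sum_{i\in B_K:\ x_i\le t}C_i^L .$$
Condition (1) implies
$$\Lambda(t)<rt\qquad\text{for all }t>0.\tag{6}$$

**Lemma 5.** *Let $t\le T$, and let $S$ be a nonempty set of $HC$ tasks with deadlines at most $t$. If $\Lambda(t)+C^H(S)-C^L(S)\ge rt$, then some $i\in S$ satisfies*
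$$x_i\le D_i-\frac{C^H(S)-C_i^L}{r}.$$

We call such a task a *witness* for $S$.

*Proof.* Let $i\in S$ maximize $y_i+C_i^L/s$, and let $w$ be the maximum. Since $x_i\ge C_i^L/s$, we have $w\le t$. We show that $C^H(S)\le sw$.

If $w=t$, this holds because the load is 1. If $w<t$, apply (4) at speed $s$. It gives either $C^H(S)\le sw$ or $\Lambda(t)-C^L(S)+C^H(S)\le st$. The hypothesis excludes the latter.

Thus $C^H(S)\le sy_i+C_i^L\le ry_i+C_i^L$, which is the claim. ∎

**Lemma 6.** *For every $k\le K$ and every $t\in[b_k,T]$, we have $\Lambda(t)+e_k<rt$.*

*Proof.* We use induction on $k$.

Suppose the claim fails for $k=0$. All of $e_0$ comes from $\tau_1$, so Lemma 5 applies to every subset of $\{\tau_1,\tau_2,\tau_3\}$ that contains $\tau_1$. Note that $x_1>328$, because otherwise $\Lambda(328)\ge615=328r$, contrary to (6).

- The set $\{\tau_1\}$ gives $x_1\le615-328/r<448$.
- Task $\tau_1$ is not a witness for any set containing $\tau_1$ and $\tau_2$, since that would give $x_1\le615-553/r<328$.
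- So $\tau_2$ is a witness for $\{\tau_1,\tau_2\}$, and $x_2\le840-615/r=512$.

Now consider $\{\tau_1,\tau_2,\tau_3\}$. If $\tau_2$ is a witness, then $x_2\le840-735/r=448$, and $\Lambda(448)\ge840=448r$. If $\tau_3$ is a witness, then $x_3\le960-840/r=512$, and $\Lambda(512)\ge960=512r$. Both contradict (6).

Next suppose the claim holds for $k$ and fails for $k+1$. Rescale time so that $b_k=1$, and hence $e_k=r-1-z$. Let $S_1$ consist of $\tau_\alpha$ and the $HC$ tasks of $B_k$, and let $S_2=S_1\cup\{\tau_\beta\}$. Both sets satisfy $C^H(S)-C^L(S)=e_{k+1}$, so both have witnesses. By Lemma 4, $C^H(S_1)=d$ and $C^H(S_2)=d+P$.

No task $i\in B_k$ is a witness for either set. Otherwise $rx_i\le r-d+C_i^L<C_i^L$, which contradicts (6) at $t=x_i$. So $\tau_\alpha$ is a witness for $S_1$, and (5) gives
$$rx_\alpha\le(r-1)d+z=r+P\le r(1+u).$$

If $\tau_\alpha$ is also a witness for $S_2$, then $rx_\alpha\le(r-1)d+z-P=r$. Therefore
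$$\Lambda(1)+e_k\ge1+z+e_k=r .$$

Otherwise $\tau_\beta$ is a witness for $S_2$, and (5) gives
$$rx_\beta\le(r-1)(d+P)+P=r-z+(r+1)P=r(1+u).$$
Then $\Lambda(1+u)$ counts $B_k$, the first filler, $\tau_\alpha$ and $\tau_\beta$. Therefore
$$\Lambda(1+u)+e_k\ge1+u+z+P+e_k=r(1+u).$$

Either case contradicts the induction hypothesis. ∎

**Theorem 3.** *The constrained-deadline system $B_K$ has load 1, and every task-wise test rejects it at every speed below 15/8, for all tightened deadlines. Hence every task-wise test has speed-up factor at least 15/8.*

*Proof.* We have $\Lambda(b_K)=b_K$. Since $z_K\le0$, we also have $e_K\ge(r-1)b_K$. Acceptance would therefore contradict Lemma 6 at $t=b_K$. ∎

The test of [6] accepts every dual-criticality system of load 1 at speed $1+\sqrt3/2<15/8$. So at speeds in $[1+\sqrt3/2,\ 15/8)$, the system $B_K$ is schedulable with one common tightening ratio, yet no task-wise test certifies it under any choice of deadlines.

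## IV. Deadline Tightening Strategies

The preceding bounds allow optimal deadlines. We now ask whether incremental search reaches them. In this section all task parameters are integers.

### A. ECDF

ECDF [3, Algorithm 1] starts from $x_i=D_i$. When (3) fails, it may tighten only a task whose difference $C_i^H-C_i^L$ is at least the excess demand. This filter can exclude every task.

**Example 1.** For $N\ge3$, take three $HC$ tasks. Two have $T=D=N$ and $C^L=C^H=1$. The third has $T=D=N^2$ and $C^L=C^H=N$. The load is $3/N$.

Consider the initial deadlines at $t_1=N-1$ and $t_2=N$. The third task is in case 3 and is charged $N$ before the switch. The other two are in case 2 and are each charged 1 after it. The left side of (3) is $N+1$, so the test fails. At any failing pair the excess is positive, while $C_i^H-C_i^L=0$ for all three tasks. ECDF therefore cannot tighten a deadline and never reports success.

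Since $N$ is arbitrary, ECDF as published has no finite speed-up factor. The example uses $HC$ tasks with equal WCETs, which the model permits. The defect is easy to repair: if ECDF does not succeed, try the deadlines of Lemma 1. By Theorem 2, the resulting factor of 2 is the best possible with its test.

### B. Greedy tightening

Consider the following scheme, whose structure is due to Ekberg and Yi [2]. Start with $x_i=D_i$ and all $HC$ tasks as candidates, and reject if (1) fails. Then repeat these steps while (2) fails.

1. Let $\ell$ be the least nonnegative integer at which (2) fails.
2. Choose **any** candidate with $g_i(\ell)>0$. If there is none, reject.
3. Decrease $x_i$ by 1. If (1) now fails, undo the change and drop $\tau_i$ from the candidates.

A candidate may also be dropped once $x_i=C_i^L$. Checking integer $\ell$ suffices, because each $g_i$ is right-continuous, is linear between consecutive integers, and jumps only upward.

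**Theorem 4.** *Whatever rule is used in step 2, the scheme accepts every system of load at most 1/2. Its speed-up factor is exactly 2.*

*Proof.* Condition (1) holds initially and after every iteration. Each iteration lowers a deadline or drops a candidate, so the scheme terminates.

Tightening never increases $g_i$, so $\ell$ never decreases from one iteration to the next. A chosen task has $y_i\le\ell$. Hence $y_j\le\ell+1$ for all tasks $j$, even during the trial in step 3.

Suppose the trial lowers $x_i$ to $x_i-1$ and violates (1). The violation occurs at an integer $t\ge x_i-1$. Every job counted there has real deadline at most $t+\ell+1$, so
$$t+1\le\sum_jN_j(D_j,t+\ell+1)\,C_j^L\le\frac{t+\ell+1}2 .$$
Thus $x_i\le t+1\le\ell$, and $x_i\le\ell$ remains true in later iterations.

A task dropped because $x_i=C_i^L$ has $x_i\le D_i/2$, and hence $x_i\le y_i$. It too satisfies $x_i\le\ell$ whenever $g_i(\ell)>0$.

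Now suppose step 2 rejects. Every task with $g_i(\ell)>0$ has been dropped, so it has $x_i\le\ell$. Each job counted in $g_i(\ell)$ then has real deadline $kT_i+y_i+x_i\le2\ell$. Therefore
$$\sum_{i\in\mathcal H}g_i(\ell)\le\sum_{i\in\mathcal H}N_i(D_i,2\ell)\,C_i^H\le\ell ,$$
contrary to the choice of $\ell$. The lower bound follows from Theorem 1. ∎

GREEDY chooses a candidate that maximizes $g_i(\ell)-g_i(\ell-1)$. If this maximum is positive, the choice obeys step 2. So Theorem 4 covers GREEDY provided that ties at zero are resolved in favor of tasks with $g_i(\ell)>0$. We make no claim for other tie-breaking rules.

## V. Conclusions

For dual-criticality constrained-deadline tasks on one processor, the tests of [2] and [3] have the same speed-up factor, exactly 2. Better deadline search cannot lower it, and sharper task-wise bounds cannot lower it below 15/8. To match even the guarantee of EDF-VD, a test must exclude some combination of execution patterns that are each possible for a task in isolation.

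We have not determined the best factor among sound task-wise tests, which lies in $[15/8,\,2]$. The lower bounds of Theorems 1–3 use deadlines shorter than minimum separations, so they leave the implicit-deadline case open. The examples for Theorems 2 and 3 are also large. Like other speed-up results [13], they describe the worst case and do not conflict with the good average performance reported in [2] and [3].
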